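\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=28mm]{geometry}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\sdp}{\mathrm{sdp}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Optimal Approximation of Minimum Entropy Orientation and Bounded-Frequency Set Cover under the Unique Games Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assuming the Unique Games Conjecture, we characterize the best additive error achievable in polynomial time for minimum entropy set cover when each element lies in at most $f$ sets, for every fixed $f\ge2$. It is the integrality gap $\gamma_f$ of a semidefinite relaxation. This constant is computable, although we do not obtain a closed form. The case $f=2$ is the minimum entropy orientation problem, and we prove that $\gamma_2$ lies between $0.175$ and $0.54$ bits. The algorithm attaining $\gamma_f+\epsilon$ is randomized and does not rely on the conjecture.
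\end{abstract}

\section{Introduction}

In the minimum entropy set cover problem, each element of a ground set must be assigned to one of the sets containing it. The cost of an assignment is the entropy $-\sum_i p_i\log p_i$, where $p_i$ is the fraction of the elements given to the $i$th set. We write $\log$ for the binary logarithm. An algorithm has \emph{additive error} $\alpha$ if its cost exceeds the optimum by at most $\alpha$.

Halperin and Karp~\cite{HK} introduced the problem. Cardinal, Fiorini, and Joret~\cite{CFJa} showed that the greedy algorithm has additive error $\log e$ bits, and that any smaller constant is NP-hard to achieve. Their survey~\cite{CFJ} gives a much less complete picture for the minimum entropy orientation problem, in which every element lies in two sets. That problem is NP-hard and admits an additive error of one bit~\cite{CFJb}. We are not aware of a better guarantee, or of any inapproximability bound, in the literature.\medskip

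We give matching upper and lower bounds for orientations, and for every fixed bound $f$ on the number of sets containing an element (Theorems~\ref{thm:main} and~\ref{thm:graphs}). There is a computable constant $\gamma_f$ such that error $\gamma_f+\epsilon$ is achievable in randomized polynomial time, while error $\gamma_f-\epsilon$ is NP-hard under Khot's Unique Games Conjecture (UGC)~\cite{Khot}. We do not know $\gamma_f$ in closed form. For orientations we prove $0.175<\gamma_2<0.54$ bits, so the one-bit guarantee is not optimal. Two further results need no conjecture: some positive additive error is NP-hard for orientations (Theorem~\ref{thm:apx}), and bipartite graphs can be oriented optimally in polynomial time (Theorem~\ref{thm:bip}).\medskip

The threshold theorem uses the results of Raghavendra~\cite{Rag} and of Raghavendra and Steurer~\cite{RS} on constraint satisfaction. Those results concern bounded, local costs over a fixed finite domain. The entropy of an orientation is not of this form, since each of its terms depends on all the edges at a vertex and the degrees range over unboundedly many scales. Our main step is to find finite constraint languages that are equivalent to entropy minimization in both directions, up to an arbitrarily small additive error.

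From now on, entropies are measured in nats (natural logarithms) unless bits are mentioned.

\section{Minimum Entropy Set Cover with Bounded Frequency}

It is convenient to regard the sets as vertices and the elements as edges of a hypergraph. The problem with \emph{frequency} $f$ then reads:
\begin{description}
\item[\sc instance:] A hypergraph $G=(V,E)$ with $m$ edges, possibly repeated, each having between $1$ and $f$ vertices
\item[\sc solution:] An orientation, that is, a map $\phi:E\to V$ with $\phi(e)\in e$ for all $e$
\item[\sc objective:] Minimize $-\sum_v p_v\ln p_v$, where $p_v:=|\phi^{-1}(v)|/m$
\end{description}
We write $\OPT(G)$ for the optimum and $d_v$ for the degree of $v$. Isolated vertices are discarded.

\paragraph{Applications.}

In the haplotype phasing model of~\cite{HK,CFJ}, a genotype with at most $j$ unknown positions is compatible with at most $2^j$ haplotypes, so the frequency is at most $2^j$. Minimum entropy coloring also has frequency $f$ on graphs in which each vertex lies in at most $f$ maximal independent sets. Bonchi\c{s} and Istrate~\cite{BI} studied instances of small average frequency and improved on the greedy bound when this average is below $e$.

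\paragraph{A Semidefinite Relaxation.}

We first make the objective local. For $x\in[0,\infty)^V$ and $e\in E$, let
\[
c_e(x):=\sum_{v\in e}\frac{x_v}{d_v}-1+\ln\frac{m}{\max_{v\in e}x_v},
\]
which is $+\infty$ if the maximum is zero. The average of these costs is
\begin{equation}\label{eq:c}
c(x):=\frac1m\sum_{e}c_e(x)=\frac1m\sum_{v}x_v-1+\frac1m\sum_e\ln\frac{m}{\max_{v\in e}x_v}.
\end{equation}
The next lemma is a Lagrangian form of the maximum likelihood interpretation in~\cite{HK}.

\begin{lemma}\label{lem:local}
Orienting each edge towards a vertex with largest $x_v$ gives entropy at most $c(x)$. Moreover, $\OPT(G)=\min_x c(x)$, and the minimum is attained at the indegree vector of an optimal orientation.
\end{lemma}
\begin{proof}
Suppose $c(x)$ is finite. Let $q:=x/m$, and let $p$ be the distribution of the stated orientation. Then $c(x)=\sum_v(q_v-p_v-p_v\ln q_v)\ge-\sum_vp_v\ln p_v$, because $p_v\ln(q_v/p_v)\le q_v-p_v$. Conversely, if $x$ is the indegree vector of $\phi$, then $\sum_vx_v=m$ and $\max_{v\in e}x_v\ge x_{\phi(e)}$. Hence $c(x)$ is at most the entropy of $\phi$.
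\end{proof}

A \emph{program} $I$ consists of finitely many variables, a finite set of labels, and a nonempty list of constraints. A constraint applies a cost function to a tuple of variables, which need not be distinct. The value $\val_I(s)$ of a labeling $s$ is the average cost of the constraints, and $\opt(I)$ is the least value.

A solution of the \emph{basic semidefinite relaxation} of $I$ consists of a distribution $\mu_C$ on the labelings of the variables of each constraint $C$, and a vector $\xi_{v,a}$ for each variable $v$ and label $a$. These must satisfy
\[
\langle\xi_{u,a},\xi_{v,b}\rangle=\Pr_{s\sim\mu_C}[s_u=a,\ s_v=b]
\]
whenever $u$ and $v$, possibly equal, occur in $C$. In particular, the law of $s_v$ is the same in all constraints containing $v$. The objective is the average over $C$ of the expected cost under $\mu_C$. Its minimum is denoted by $\sdp(I)$, and $\sdp(I)\le\opt(I)$.

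Suppose that each variable of a program $I'$ is given as a function of a single variable of $I$, and that each constraint of $I'$ depends only on the variables of one constraint of $I$. Then solutions of the relaxation can be \emph{pushed forward} from $I$ to $I'$: take the images of the distributions, and add up the vectors of the labels that have the same image.

Consider the program with variables $V$, labels $\{0,\dots,m\}$, and constraints $c_e$, where labelings of infinite cost must have probability zero. Let $\SDP(G)$ be the value of its relaxation. By Lemma~\ref{lem:local}, $\SDP(G)\le\OPT(G)$. Define
\[
\gamma_f:=\sup\{\OPT(G)-\SDP(G):\ G\text{ is an instance with frequency }f\}.
\]

\paragraph{Results.}

Under the UGC, this gap is the approximation threshold of the problem.

\begin{theorem}\label{thm:main}
Fix $f\ge2$ and $\epsilon>0$, and consider minimum entropy set cover with frequency $f$.
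\begin{enumerate}
\item[(a)] A randomized polynomial-time algorithm achieves additive error $\gamma_f+\epsilon$ with high probability.
\item[(b)] Assuming the UGC, achieving additive error $\gamma_f-\epsilon$ is NP-hard.
\item[(c)] The constant $\gamma_f$ is finite and can be computed to any prescribed precision.
\end{enumerate}
\end{theorem}

The proof needs two known theorems and two reductions. A \emph{finite language} $\Gamma$ is a finite set of real-valued cost functions on a common finite set of labels. A \emph{$\Gamma$-program} uses only these functions. Allowing positive weights on the constraints makes no difference below. Indeed, for a fixed set of constraints, $\opt$ and $\sdp$ are Lipschitz functions of the normalized weights in the $\ell_1$ norm, with a constant depending only on $\Gamma$. So weights can be simulated by repetition. We state the two theorems for minimization, which amounts to an affine change of the payoffs.

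\begin{theorem}[Raghavendra~\cite{Rag}]\label{thm:rag}
Let $\Gamma$ be a finite language, let $\eta>0$, and let $I_0$ be a $\Gamma$-program with $\opt(I_0)-\sdp(I_0)>2\eta$. Assuming the UGC, it is NP-hard to distinguish $\Gamma$-programs $I$ with $\opt(I)\le\sdp(I_0)+\eta$ from those with $\opt(I)\ge\opt(I_0)-\eta$.
\end{theorem}

\begin{theorem}[Raghavendra and Steurer~\cite{RS}]\label{thm:rs}
For every finite language $\Gamma$ and $\eta>0$, there are a computable number $N_0$ and a randomized polynomial-time algorithm with the following property. Given a $\Gamma$-program $I$, it deletes some constraints and identifies variables, producing a $\Gamma$-program $I'$ with at most $N_0$ variables. With high probability, $\sdp(I')\le\sdp(I)+\eta$, and every labeling of $I'$ induces a labeling of $I$ whose value is at most $\eta$ larger.
\end{theorem}

\paragraph{Reduction to a Finite Language.}

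One could measure each $x_v$ in units of $d_v$ and record rounded degree ratios in the cost functions. The resulting language is too rich for our purpose. In its programs, the ratios around a cycle need not multiply to one, so hard programs need not correspond to hypergraphs. We instead use a common unit for all the vertices in a long window of degrees. The windows are placed by a shifting argument in the style of Baker~\cite{Baker}.

For an integer $R\ge2$, let $\Lambda:=R^{R^2+1}$ and $K:=R\Lambda$. The language $\Gamma_R$ has labels $\{1/K,2/K,\dots,1\}$ and consists of the functions
\begin{equation}\label{eq:lang}
(s_1,\dots,s_k)\mapsto\sum_{i=1}^kb_is_i-1-\ln\max_{i\le j}s_i,
\qquad 1\le j\le k\le f,\quad b_i\in\{1,\dots,\Lambda\}.
\end{equation}
Let $\delta_R$ be the supremum of $\opt(I)-\sdp(I)$ over all $\Gamma_R$-programs. It is finite, since the costs are bounded.

\begin{lemma}\label{lem:forward}
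Fix $f$ and $R$. Given $G$ with frequency $f$, one can compute in polynomial time a $\Gamma_R$-program $I$ and a number $B$ such that
\[
\sdp(I)+B\le\SDP(G)+4f/R,
\]
and every labeling $s$ of $I$ yields, in polynomial time, an orientation of entropy at most $\val_I(s)+B$.
\end{lemma}
\begin{proof}
The \emph{level} of a vertex is $\ell_v:=\lfloor\log_Rd_v\rfloor$, and the level of an edge is the largest level of its vertices. Choose a residue $\sigma$ modulo $R^2$ such that at most $m/R^2$ edges have level congruent to $\sigma$. Call these edges \emph{exceptional}.

Let $k_v$ be the least integer greater than $\ell_v$ and congruent to $\sigma$. Put
\[
T_v:=R^{k_v+1},\qquad b_v:=\lceil T_v/d_v\rceil.
\]
Since $R^{k_v-R^2}\le d_v<R^{k_v}$, we have $R<T_v/d_v\le\Lambda$. Hence $b_v\le\Lambda$ and $b_v\le(1+1/R)T_v/d_v$.

For an edge $e$, let $T_e:=\max_{v\in e}T_v$ and $e^+:=\{v\in e:T_v=T_e\}$. The program $I$ has variables $V$ and one constraint
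\[
P_e(s):=\sum_{v\in e}b_vs_v-1-\ln\max_{v\in e^+}s_v
\]
for each edge. Let $B$ be the average of $\ln(m/T_e)$ over the edges.

Given a labeling $s$, set $x_v:=T_vs_v$. Then $c_e(x)\le P_e(s)+\ln(m/T_e)$, and Lemma~\ref{lem:local} gives the required orientation.

In the other direction, given a label $x_v\ge0$, let $x'_v$ be the nearest point of $[d_v/R,d_v]$. Let $s_v$ be $x'_v/T_v$ rounded up to a multiple of $1/K$. We claim that
\begin{equation}\label{eq:point}
P_e(s)+\ln(m/T_e)\le c_e(x)+3f/R+\begin{cases}\ln R&\text{if $e$ is exceptional,}\\0&\text{otherwise.}\end{cases}
\end{equation}

Lowering a label $x_v>d_v$ to $d_v$ decreases the linear part of $c_e$ by $x_v/d_v-1$ and increases the logarithmic part by at most $\ln(x_v/d_v)$. So it does not increase $c_e$. Raising a label to $d_v/R$ costs at most $1/R$. Thus $c_e(x')\le c_e(x)+f/R$. Also,
\[
b_vs_v\le(1+1/R)\,x'_v/d_v+\Lambda/K\le x'_v/d_v+2/R.
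\]

It remains to compare the maxima of $x'$ over $e$ and over $e^+$. Let $u\in e$ have largest degree. Then $u\in e^+$ and $x'_u\ge d_u/R\ge\max_{v\in e}x'_v/R$, which settles the exceptional case. If $e$ is not exceptional and $v\in e\setminus e^+$, then $k_v\le k_u-R^2\le\ell_u-1$. Hence $x'_v\le d_v<R^{k_v}\le d_u/R\le x'_u$, and the two maxima agree. This proves~\eqref{eq:point}.

Each $s_v$ is a function of $x_v$ alone. We can therefore push forward an optimal solution for $\SDP(G)$ and average~\eqref{eq:point}. The total error is at most $3f/R+(\ln R)/R^2\le4f/R$.
\end{proof}

\paragraph{Reduction from the Finite Language.}

A large coefficient in~\eqref{eq:lang} makes a variable expensive. We obtain the same effect in a hypergraph by splitting a vertex into many copies.

\begin{lemma}\label{lem:back}
Fix $f$ and $R$. Given a $\Gamma_R$-program $I$ with $N$ constraints, one can construct in polynomial time an instance $G$ with frequency $f$ such that
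\[
\opt(I)-2f/R\le\OPT(G)-\ln N\le\opt(I)
\qquad\text{and}\qquad
\SDP(G)-\ln N\le\sdp(I).
\]
\end{lemma}
\begin{proof}
Discard unused variables. Let $n_v\le f\Lambda N$ be the sum of the coefficients of $s_v$ over all constraints. Let $C^+$ be the set of variables under the maximum in the constraint $C$. Then
\begin{equation}\label{eq:val}
\val_I(s)=\frac1N\sum_vn_vs_v-1-\frac1N\sum_C\ln\max_{v\in C^+}s_v.
\end{equation}
We use this formula for all nonnegative real vectors $s$.

Let $M:=K\max_vn_v$. The vertices of $G$ are the pairs $(v,i)$ with $i\in\mathbb Z/n_v\mathbb Z$. For every constraint $C$ and every $j\in\{1,\dots,M\}$, there is an edge
\[
\{(v,\,j\bmod n_v):v\in C^+\}.
\]
Thus $m=MN$. Isolated vertices are discarded, and their labels are read as zero below.

Given a labeling $s$ of $I$, give each remaining vertex $(v,i)$ the label $Ms_v\in\{1,\dots,m\}$. Comparing~\eqref{eq:c} with~\eqref{eq:val} shows that its cost is at most $\val_I(s)+\ln N$. The same comparison holds in expectation when a solution of the relaxation is pushed forward. This proves both upper bounds.

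For the lower bound, let $c(x)=\OPT(G)$. For each $j\in\{1,\dots,M\}$, define
\[
s^j_v:=\frac{x_{(v,\,j\bmod n_v)}}{(1+1/R)M}.
\]
Each residue modulo $n_v$ occurs for at most $M/n_v+1\le(1+1/R)M/n_v$ values of $j$. So the average over $j$ of $\frac1N\sum_vn_vs^j_v$ is at most $\frac1m\sum_{v,i}x_{(v,i)}$. The average of the logarithmic part of~\eqref{eq:val} equals the logarithmic part of~\eqref{eq:c} plus $\ln(1+1/R)-\ln N$. Therefore some $j$ satisfies
\[
\val_I(s^j)\le\OPT(G)-\ln N+1/R.
\]
All coefficients in~\eqref{eq:lang} are at least $1$, so lowering the entries of $s^j$ that exceed $1$ down to $1$ increases no cost. Rounding every entry up to a label then costs at most $f\Lambda/K=f/R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:forward} and~\ref{lem:back} give
\begin{equation}\label{eq:sandwich}
\delta_R-2f/R\le\gamma_f\le\delta_R+4f/R.
\end{equation}
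In particular, $\gamma_f$ is finite. Choose $R$ and $\eta>0$ with $6f/R+3\eta<\epsilon$.

(a) Apply Lemma~\ref{lem:forward} and then Theorem~\ref{thm:rs}. Solve the resulting program $I'$ by exhaustive search over its at most $N_0$ variables. This yields an orientation of entropy at most
\[
\opt(I')+\eta+B\le\sdp(I)+\delta_R+2\eta+B\le\SDP(G)+\gamma_f+6f/R+2\eta,
\]
which is at most $\OPT(G)+\gamma_f+\epsilon$.

(b) We may assume $\epsilon\le\gamma_f$. Take a $\Gamma_R$-program $I_0$ with $\opt(I_0)-\sdp(I_0)\ge\delta_R-\eta$. Apply Lemma~\ref{lem:back} to the hard programs of Theorem~\ref{thm:rag}. The values of $\OPT(G)-\ln N$ in the two cases are separated by at least
\[
\delta_R-3\eta-2f/R\ge\gamma_f-3\eta-6f/R>\gamma_f-\epsilon.
\]
An algorithm with additive error $\gamma_f-\epsilon$ would tell the cases apart.

(c) By~\eqref{eq:sandwich}, it suffices to approximate $\delta_R$. By Theorem~\ref{thm:rs}, restricting to programs on $N_0$ variables loses at most $2\eta$. There are finitely many possible constraints on these variables. For each nonempty subset of them, enumerate a fine net of positive weight vectors, and evaluate $\opt$ and $\sdp$ to the required precision. The Lipschitz property bounds the error.
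\end{proof}

\section{Minimum Entropy Orientations}

We turn to the problem studied in~\cite{CFJb}:
\begin{description}
\item[\sc instance:] A simple graph with $m$ edges
\item[\sc solution:] A direction for each edge
\item[\sc objective:] Minimize the entropy of the vector of indegrees divided by $m$
\end{description}
General instances with frequency $2$ may also have repeated edges and one-vertex edges. A one-vertex edge $\{v\}$ can be replaced by a pendant edge at $v$ without changing the optimum. Indeed, redirecting a pendant edge towards $v$ merges two parts of the partition of the edges, which cannot increase the entropy.

\paragraph{Results.}

Simple graphs already have threshold $\gamma_2$, and this constant can be bounded explicitly.

\begin{theorem}\label{thm:graphs}
For every fixed $\epsilon>0$, the minimum entropy orientation problem can be approximated with additive error $\gamma_2+\epsilon$ in randomized polynomial time. Assuming the UGC, additive error $\gamma_2-\epsilon$ is NP-hard. Unconditionally,
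\[
0.175\text{ bits}<\gamma_2<0.54\text{ bits}.
\]
\end{theorem}

\begin{theorem}\label{thm:apx}
There is an $\epsilon>0$ for which approximating the minimum entropy orientation problem with additive error $\epsilon$ is NP-hard.
\end{theorem}

\begin{theorem}\label{thm:bip}
A minimum entropy orientation of a bipartite graph can be found in polynomial time.
\end{theorem}

Theorem~\ref{thm:graphs} follows from Theorem~\ref{thm:main} and Lemmas~\ref{lem:simple}, \ref{lem:upper}, and~\ref{lem:lower} below.

\paragraph{Hardness for Simple Graphs.}

\begin{lemma}\label{lem:simple}
Fix $\epsilon>0$. Given $G$ with frequency $2$, one can construct in polynomial time a simple graph $G'$ and a number $p$ such that $|\OPT(G')-2\ln p-\OPT(G)|\le\epsilon$.
\end{lemma}
\begin{proof}
Let $R:=\lceil4/\epsilon\rceil$. Choose a prime $p\ge m$ of polynomial size with $R^2(1+\ln R)/\sqrt p\le\epsilon/2$. Give the edges distinct numbers $a_e\in\mathbb F_p$, and take $V\times\mathbb F_p^2$ as the new vertex set. For $e=\{u,v\}$, join $(u,y,z)$ to $(v,y',z')$ whenever $z+z'=yy'+a_e$. Parallel edges of $G$ give disjoint sets of new edges. For $e=\{v\}$, place $p$ one-vertex edges at each copy of $v$. These are made pendant at the end, which does not affect the optimum.

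Each edge has become $p^3$ edges, and each copy of $v$ has degree $pd_v$. Giving every copy of $v$ the label $px_v$ shows that $\OPT(G')\le\OPT(G)+2\ln p$.

Conversely, take the indegree vector of an optimal orientation of the new instance. Round its entry at each copy of $v$ up to a positive multiple of $pd_v/R$, at a cost of at most $2/R\le\epsilon/2$. The copies of each vertex now use at most $R$ labels. Up to a constant depending only on $e$, the cost of an edge arising from $e$ has absolute value at most $1+\ln R$, for any choice of these labels.

In the bipartite graph replacing $\{u,v\}$, two vertices on the same side have one common neighbor if their $y$-coordinates differ, and none otherwise. This graph is $p$-regular, so its second singular value is $\sqrt p$. By the expander mixing lemma, each pair of labels appears on a random edge with probability within $1/\sqrt p$ of the product of its marginals.

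Now choose one copy of each $v$ independently and uniformly, and let $x_v$ be its label divided by $p$. Then
\[
\OPT(G)\le\E\,c(x)\le\OPT(G')-2\ln p+\epsilon/2+R^2(1+\ln R)/\sqrt p.\qedhere
\]
\end{proof}

\paragraph{Rounding the Relaxation.}

The following procedure starts from an optimal solution for $\SDP(G)$, where $G$ has frequency $2$. It uses the random hyperplane of Goemans and Williamson~\cite{GW}. Let $\theta:=\ln2$.

\begin{enumerate}
\item Let $a_v$ be the expected label of $v$. Call a label of $v$ \emph{high} if it is at least $\theta a_v$, and \emph{low} otherwise.
\item Form the unit vectors $y_v:=\sum_{a\text{ high}}\xi_{v,a}-\sum_{a\text{ low}}\xi_{v,a}$, and draw a standard Gaussian vector $Z$.
\item Independently for each $v$, draw $W_v$ uniformly from $[1,2]$ if $\langle y_v,Z\rangle\ge0$, and from $[0,1]$ otherwise.
\item Orient each edge towards an endpoint maximizing $\hat x_v:=a_vW_v$.
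\end{enumerate}

\begin{lemma}\label{lem:upper}
We have $\E\,c(\hat x)\le\SDP(G)+0.374$. Hence $\gamma_2<0.54$ bits.
\end{lemma}
\begin{proof}
Each $W_v$ is uniform on $[0,2]$, so $\E\hat x_v=a_v$ and $\E\ln W_v=\ln2-1$. The expected linear part of each cost is unchanged. It therefore suffices to bound, for each edge $e$, the loss
\[
L:=\E_{x\sim\mu_e}\ln\max_{v\in e}x_v-\E\ln\max_{v\in e}\hat x_v.
\]
If only one vertex of $e$ has $a_v>0$, Jensen's inequality gives $L\le1-\ln2<0.31$. So let $e=\{u,v\}$ with $t:=a_v/a_u\in(0,1]$. Let $\beta$ be the probability under $\mu_e$ that exactly one of the two labels is high.

\emph{The first term.} Put $X:=x_u/(a_u+a_v)$, $Y:=x_v/(a_u+a_v)$, $Q:=\max(X,Y)$, and $p:=\E X=1/(1+t)$. Since $\E(X+Y)=1$,
\[
-\E\ln Q=\E\big[\min(X,Y)+(Q-1-\ln Q)\big],
\]
and both summands are nonnegative. If both labels are high, the first is at least $\theta(1-p)$. If both are low, then $Q<\theta p<1$, and the second is at least
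\[
\theta p-1-\ln(\theta p)=\theta(1-p)+\big(2\theta p-1-\ln(2\theta p)\big)\ge\theta(1-p).
\]
It follows that
\begin{equation}\label{eq:first}
\E\ln\max(x_u,x_v)\le\ln a_u+\ln(1+t)-(1-\beta)\frac{\theta t}{1+t}.
\end{equation}

\emph{The second term.} Write $\ln_+:=\max(\ln,0)$. The second term equals
\[
\ln a_u+\ln2-1+\E\ln_+(tW_v/W_u).
\]
If $W_u$ and $W_v$ were independent, the last expectation would be $t/2$. So, for some $\omega(t)$, it equals $t/2+\omega(t)$ given that the hyperplane separates $y_u$ from $y_v$, and $t/2-\omega(t)$ given that it does not.

In the separated case, only the outcome $W_u\le1\le W_v$ contributes. Integrating over $W_u$ gives $t/2+\omega(t)=\frac12\int_1^2\psi(tw)\,dw$, where $\psi(z):=\min(z,1)+\ln_+z$. Thus
\[
\omega(t)=\begin{cases}t/4&\text{if }t\le1/2,\\ \ln(2t)+\frac1{4t}-\frac{3t}4&\text{if }t\ge1/2.\end{cases}
\]
Since $\psi$ is concave, so is $\omega$. As $\omega(0)=0$ and $\omega(1)=\ln2-1/2>0$, it is nonnegative on $[0,1]$.

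We have $\langle y_u,y_v\rangle=1-2\beta$. By~\cite{GW}, the separation probability is $\arccos(1-2\beta)/\pi\ge0.878\beta\ge7\beta/8$. Together with~\eqref{eq:first}, this gives
\[
L\le A(t)+(1-7\beta/4)\,\omega(t)-(1-\beta)\frac{\theta t}{1+t},
\qquad A(t):=1-\ln2+\ln(1+t)-\frac t2.
\]
The right side is affine in $\beta$, so we only need to consider $\beta=0$ and $\beta=1$.

For $\beta=0$, call the right side $F(t)$. On $[0,1/2]$ we have $F'(t)=p-1/4-\theta p^2>0$, since $p\in[2/3,1]$. On $[1/2,1]$, both $\omega$ and $\ln(1+t)-\theta t/(1+t)$ are concave, and hence so is $F$. Direct evaluation gives $F(0.7)<0.371$, $0<F'(0.7)<0.02$, and $F'(0.75)<0$. Therefore $F<0.372$.

For $\beta=1$ and $t\le1/2$, the right side is
\[
1-\ln2+\ln(1+t)-\tfrac{11}{16}t\le1-\ln2+\ln\tfrac{16}{11}-\tfrac5{16}<0.370.
\]
For $\beta=1$ and $t\ge1/2$, concavity gives $\omega(t)\ge\frac18+\frac2{15}(t-\frac12)$. The right side is then at most
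\[
1-\ln2-\tfrac7{160}+\ln(1+t)-\tfrac35t\le1-\ln2-\tfrac7{160}+\ln\tfrac53-\tfrac25<0.374.
\]
Finally, $0.374/\ln2<0.54$, and Lemma~\ref{lem:local} gives the bound on $\gamma_2$.
\end{proof}

\paragraph{A Gaussian Gap Instance.}

We use a graph of the kind that Feige and Schechtman~\cite{FS} introduced for maximum cut. Gaussian noise stability was also used by Stankovi\'c~\cite{Sta} for the related minimum sum vertex cover problem.

Let $Z,Z'$ be jointly Gaussian standard vectors in $\mathbb R^d$ with $\E[Z_iZ'_j]=-\rho$ for $i=j$ and $0$ otherwise, where $0<\rho<1$. Borell's theorem~\cite{Borell}, in its form for negative correlation, states that half-spaces minimize $\Pr[Z\in S,\ Z'\in S]$ among sets $S$ of a given Gaussian measure. Let $\Phi$ be the standard normal distribution function, and let $h(w):=-w\ln w-(1-w)\ln(1-w)$.

\begin{lemma}\label{lem:gauss}
Every measurable $s:\mathbb R^d\to(0,1]$ with finitely many values satisfies
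\[
\E\big[s(Z)+s(Z')-1-\ln\max(s(Z),s(Z'))\big]\ge\ln2\cdot\sqrt{(1-\rho)/2}.
\]
\end{lemma}
\begin{proof}
The logarithmic term contributes $\int_0^1\Pr[s(Z)<\tau,\ s(Z')<\tau]\,d\tau/\tau$. By Borell's theorem, we may replace $s$ by the nondecreasing function of the first coordinate that has the same distribution. Let
\[
w(z):=\Pr[Z'_1<z\mid Z_1=z]=\Phi(\alpha z),\qquad\alpha:=\sqrt{(1+\rho)/(1-\rho)}.
\]
With $s$ and $w$ evaluated at $Z_1$, the left side becomes
\[
2\E[s-w\ln s]-1\ge2\E[w-w\ln w]-1=\E\,h(w).
\]
The last step uses $w(-z)=1-w(z)$. Since $\E\,e^{-\alpha^2Z_1^2/2}=(1+\alpha^2)^{-1/2}=\sqrt{(1-\rho)/2}$, it remains to prove that $h(\Phi(z))\ge\ln2\cdot e^{-z^2/2}$ for all $z$.

By symmetry, assume $z\le0$. Regard $D:=h(w)-\ln2\cdot e^{-z^2/2}$ as a function of $w=\Phi(z)\in(0,1/2]$. Differentiating twice gives
\[
w(1-w)D''(w)=2\pi\ln2\cdot w(1-w)e^{z^2/2}-1=2\ln2\int_0^1\frac{e^{-z^2u^2/2}}{1+u^2}\,du-1.
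\]
The second equality is Owen's identity~\cite{Owen}
\[
\Phi(z)\Phi(-z)=\frac1\pi\int_0^1\frac{e^{-z^2(1+u^2)/2}}{1+u^2}\,du.
\]
Thus $w(1-w)D''(w)$ increases with $w$, from $-1$ to $\frac\pi2\ln2-1>0$. So $D$ is first concave and then convex. It is nonnegative on the convex part because $D(1/2)=D'(1/2)=0$. Since $D(0^+)=0$, it is then nonnegative on the concave part as well.
\end{proof}

\begin{lemma}\label{lem:lower}
Measured in bits, $\gamma_2\ge1/\sqrt8-\frac37\log\frac43>0.175$.
\end{lemma}
\begin{proof}
Fix $R$ divisible by $4$ and $\rho\in(1/2,3/4)$. Partition $\mathbb R^d\setminus\{0\}$ into finitely many measurable cones of angular diameter at most $1/d$, and choose a unit vector $y_v$ in each cone $v$. The cones are the variables of a weighted $\Gamma_R$-program. The constraint $s_u+s_v-1-\ln\max(s_u,s_v)$ has weight $\Pr[Z\in u,\ Z'\in v]$.

Keep only the constraints with $|\langle y_u,y_v\rangle+\rho|\le3/4-\rho$, and renormalize. The deleted weight tends to zero as $d\to\infty$, and the costs are bounded. By Lemma~\ref{lem:gauss}, the remaining program has optimum at least $\ln2\cdot\sqrt{(1-\rho)/2}-o(1)$.

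For the relaxation we use three labels. Let $\mu$ be the symmetric distribution on pairs of labels that gives the unordered pairs
\[
\{1,1/K\},\qquad\{3/4,1/K\},\qquad\{1,3/4\}
\]
the probabilities $3/7$, $3/7$, and $1/7$. Its marginal $\nu$ gives the labels $1,3/4,1/K$ the probabilities $2/7,2/7,3/7$. Its expected cost is $\frac37\ln\frac43+\frac6{7K}$.

The reversible Markov chain defined by $\mu$ has eigenvalues $1$, $-3/4$, and $-1/4$. Let $1,\chi_1,\chi_2$ be corresponding eigenfunctions, orthonormal in $L^2(\nu)$. Then
\[
\mu(a,b)=\nu(a)\nu(b)\big(1-\tfrac34\chi_1(a)\chi_1(b)-\tfrac14\chi_2(a)\chi_2(b)\big).
\]
Take orthonormal vectors $o_v$, one for each cone. In an orthogonal direct sum, define
\[
\xi_{v,a}:=\nu(a)\Big(1,\ \chi_1(a)\,y_v,\ \sqrt{1/3}\,\chi_2(a)\,y_v,\ \sqrt{2/3}\,\chi_2(a)\,o_v\Big),
\]
and give all other labels the zero vector.

By completeness of the eigenbasis, $\langle\xi_{v,a},\xi_{v,b}\rangle$ is $\nu(a)$ if $a=b$ and $0$ otherwise. For a remaining constraint, $u\ne v$ and $\lambda:=-\frac43\langle y_u,y_v\rangle$ lies in $[\frac83\rho-1,1]\subseteq[0,1]$. Moreover,
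\[
\langle\xi_{u,a},\xi_{v,b}\rangle=\lambda\mu(a,b)+(1-\lambda)\nu(a)\nu(b).
\]
This is a probability distribution, so the solution is feasible. Letting $d\to\infty$ and then $\rho\to3/4$ gives
\[
\delta_R\ge\frac{\ln2}{\sqrt8}-\frac37\ln\frac43-\frac1K.
\]
Now let $R\to\infty$ in~\eqref{eq:sandwich}.
\end{proof}

\paragraph{Hardness without the Conjecture.}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
Maximum cut is APX-hard on cubic graphs~\cite{AK}. Take a cubic graph on $n$ vertices, and let $\tau$ be the number of edges missed by a maximum cut. In an orientation, call a vertex \emph{mixed} if its indegree is $1$ or $2$.

Deleting one end of each missed edge leaves two independent sets. We can make one of them sources and the other sinks, so some orientation has at most $\tau$ mixed vertices. Conversely, an orientation with $\tau'$ mixed vertices yields a cut missing at most $\tau'$ edges. To find it, put the sources and the sinks on opposite sides. Then add the mixed vertices one by one, each to a side containing at most one of its neighbors.

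Attach $L$ pendant edges to every vertex, so that $m=(L+3/2)n$. We may assume that they point to the original vertices. If $i_v$ denotes the indegree within the cubic graph, the entropy is $\ln m-\frac1m\sum_vg(i_v)$, where $g(i):=(L+i)\ln(L+i)$.

Since $g''(i)=1/(L+i)$, the chord of $g$ over $[0,3]$ exceeds $g$ at $i=1$ and at $i=2$ by an amount between $1/(L+3)$ and $1/L$. The sum of the chord values does not depend on the orientation. Hence there is a constant $H_0$ such that an orientation with $\tau'$ mixed vertices and entropy $H$ satisfies
\[
\tau'/(L+3)\le m(H-H_0)\le\tau'/L.
\]
As $\tau\le n$, additive error $\epsilon$ implies $\tau'\le\tau+3n/L+(L+3)^2\epsilon n$. A maximum cut has at least $3n/4$ edges. Choosing $L$ large and then $\epsilon$ small therefore gives an approximation ratio for maximum cut that is NP-hard to achieve.
\end{proof}

\paragraph{Orienting Bipartite Graphs.}

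\begin{proof}[Proof of Theorem~\ref{thm:bip}]
By Lemma~\ref{lem:local}, it suffices to minimize $c$ over $\{0,\dots,m\}^V$. For $1\le k\le m$, let $z_{v,k}\in\{0,1\}$ indicate that $x_v\ge k$. Vectors of finite cost correspond to the solutions of $z_{v,k}\ge z_{v,k+1}$ for all $v$ and $k<m$, and $z_{u,1}+z_{v,1}\ge1$ for all $uv\in E$. For these,
\[
m\,c(x)+m=\sum_{v,k}z_{v,k}+\sum_{uv\in E}\sum_{k=2}^m(1-z_{u,k})(1-z_{v,k})\ln\frac k{k-1}.
\]
Complement all the variables on one side of the bipartition. Every quadratic term now charges a nonnegative amount when one variable is $0$ and another is $1$, and every constraint forbids such a pattern. This is a minimum $s$--$t$ cut problem with $m|V|+2$ nodes.

The entropy of an orientation with indegrees $x_v$ is $\ln m-\frac1m\ln\prod_vx_v^{x_v}$, and the product is a positive integer at most $m^m$. Distinct entropies therefore differ by at least $m^{-m-1}$. So computing the capacities to $O(m\log m)$ bits yields an exactly optimal orientation.
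\end{proof}

\end{document}
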